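# Sharp Residual Rates and Oracle Complexity for the Inclusion Problem and the Fixed-Point Problem of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cholamjiak, Kesornprom and Pholasa proved that an inertial viscosity forward–backward method converges strongly to a common solution of a monotone inclusion and a fixed-point problem in a Hilbert space. We determine how fast its residual decays. Suppose that the viscosity weights $\alpha_n$ decrease regularly and slowly enough, that the inertial terms are small enough, and that the step sizes satisfy $|\lambda_{n+1}-\lambda_n|=O(\alpha_n^p)$. Then the worst-case residual of the last iterate has exact order $\alpha_n^{r(p)}$, where $r(p)=\min\{\frac12,\max\{\frac p4,\frac{2p-1}4\}\}$. We also give a strongly convergent variant with a constant step and anchor. With a short finishing step, it reaches a fixed-point residual $\varepsilon_S$ and a forward–backward residual $\varepsilon_T$ after
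$$(1+o(1))\frac{R^2}{\varepsilon_S(\varepsilon_S+\varepsilon_T)}\quad\text{and}\quad(1+o(1))\frac{R^2}{\varepsilon_T(\varepsilon_S+\varepsilon_T)}$$
evaluations of the respective operators. Here $R$ bounds the initial distance to the solution set and $\max\{\varepsilon_S,\varepsilon_T\}/R\to0$. For the largest admissible step size and in infinite dimension, both leading constants are optimal, even among randomized methods.

**Keywords:** strong convergence; rate of asymptotic regularity; oracle complexity; nonexpansive mapping; forward–backward splitting; Hilbert space

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The operator $A:H\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with domain in $C$, and $S:C\to C$ is nonexpansive. The problem is to find a point of
$$\Omega=F(S)\cap(A+B)^{-1}0,\tag{1}$$
which is assumed to be nonempty. Writing $J_\lambda=(I+\lambda B)^{-1}$, the zeros of $A+B$ are the fixed points of
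$$T_\lambda=J_\lambda(I-\lambda A).\tag{2}$$

For one nonexpansive mapping $V$ with a fixed point, Halpern's iteration [1] with the weights
$$x_n=\frac1{n+1}x_0+\frac n{n+1}Vx_{n-1},\qquad n\ge1,\tag{3}$$
converges strongly to $P_{F(V)}x_0$, by Wittmann's theorem [2]. Sabach and Shtern [3] obtained an $O(1/n)$ residual for such schemes. Lieder [4] found the best constant for (3), and Park and Ryu [5] showed that no deterministic method does better.

For problem (1), Takahashi, Takahashi and Toyoda [6] proved strong convergence of
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big(\alpha_nx_1+(1-\alpha_n)T_{\lambda_n}x_n\big)\tag{4}$$
under conditions that include $\lambda_{n+1}-\lambda_n\to0$. Dinis and Pinto [7] studied a related alternating scheme for two fixed mappings. For that scheme, with $\alpha_n=2/(n+2)$ and constant $\beta_n$, Leuştean and Pinto [8, Proposition 3.9] proved that both residuals are $O(n^{-1/2})$. This is the closest quantitative result we know.

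Cholamjiak, Kesornprom and Pholasa added inertia and viscosity to (4) and allowed the step sizes to vary freely.

**Theorem 1** ([9, Theorem 2]). *Let $f:C\to C$ be a contraction with constant $a<1$, let $x_0,x_1\in C$, and let*
$$\begin{aligned}y_n&=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}&=\beta_nx_n+(1-\beta_n)S\big(\alpha_nf(x_n)+(1-\alpha_n)T_{\lambda_n}y_n\big),\end{aligned}\tag{5}$$
*where $\alpha_n\in(0,1)$, $0\le\theta_n\le\theta<1$, and*

- *(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- *(C2) $0<\beta_-\le\beta_n\le\beta_+<1$;*
- *(C3) $0<\lambda_-\le\lambda_n\le\lambda_+<2\alpha$;*
- *(C4) $\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.*

*Then $\{x_n\}$ converges strongly to a point of $\Omega$.*

Theorem 1 gives no rate for the natural stopping quantity
$$E_n=\|x_n-T_{\lambda_n}x_n\|+\|x_n-Sx_n\|.\tag{6}$$

Our first result supplies the exact rate, and shows that it is governed by the variation of the step sizes. Suppose that $|\lambda_{n+1}-\lambda_n|\le L\alpha_n^p$, and that the weights and inertial terms satisfy (D1) and (D3) below. Then the worst case of $E_n$ has order $\alpha_n^{r(p)}$, where
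$$r(p)=\begin{cases}p/4,&0\le p\le1,\\ (2p-1)/4,&1\le p\le 3/2,\\ 1/2,&p\ge3/2.\end{cases}\tag{7}$$

Our second result concerns all methods. Let $C=H$, $T=T_{2\alpha}$ and $\operatorname{dist}(x_0,\Omega)\le R$, and put
$$N_S^*=\frac{R^2}{\varepsilon_S(\varepsilon_S+\varepsilon_T)},\qquad N_T^*=\frac{R^2}{\varepsilon_T(\varepsilon_S+\varepsilon_T)}.\tag{8}$$
In infinite dimension, as the tolerances tend to zero, these are asymptotically the least numbers of evaluations of $S$ and $T$ that guarantee $\|x-Sx\|\le\varepsilon_S$ and $\|x-Tx\|\le\varepsilon_T$. One method attains both numbers, uniformly in the ratio $\varepsilon_S/\varepsilon_T$.

That method imitates the Halpern–Peaceman–Rachford scheme [10] using only evaluations of $S$ and $T$. Counting two oracles separately follows Lan's gradient sliding [11], and the correction vectors resemble the drift corrections of [12]. To our knowledge, the exponents (7), the constants (8) and the construction in Lemma 3 are new.

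Sections 3 and 4 prove the upper bounds. Section 5 gives examples showing that they are sharp.

## 2. Preliminaries

For weights $\mu_j\ge0$ with sum $1$ and $\bar v=\sum\mu_jv_j$, we use
$$\sum\mu_j\|v_j\|^2=\|\bar v\|^2+\sum\mu_j\|v_j-\bar v\|^2.\tag{9}$$
We also use $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$. If $V$ is nonexpansive, then $I-V$ is $\frac12$-inverse strongly monotone and $2$-Lipschitz.

The first lemma collects standard consequences of averagedness and the resolvent identity.

**Lemma 1** (see [13, Chapters 23 and 26]). *Let $0<\lambda\le2\alpha$. Then $T_\lambda$ is nonexpansive, and for $y\in H$, $z\in(A+B)^{-1}0$ and $\mu>0$,*
$$\|T_\lambda y-z\|^2\le\|y-z\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|y-T_\lambda y\|^2,\qquad \|T_\mu y-T_\lambda y\|\le\frac{|\mu-\lambda|}\lambda\|y-T_\lambda y\|.$$

The second lemma follows from the potential argument of [4,5,14].

**Lemma 2.** *Let $V:H\to H$ be nonexpansive, let $\{x_n\}$ be given by (3), and put $g_n=x_n-Vx_n$.*

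*(a) If $z\in F(V)$ and $\|x_0-z\|\le R$, then*
$$\|g_n\|\le\frac{2R}{n+1},\qquad \|x_n-z\|^2-\|Vx_n-z\|^2\le\frac{R^2}{n+1}.$$

*(b) If $u\in H$ and $D=\|x_0-u\|+n\|u-Vu\|$, then $\|x_n-u\|\le D$ and $n\|g_n\|\le3D$.*

**Proof.** From (3),
$$(k+2)(x_{k+1}-x_k)=x_0-x_k-(k+1)g_k,$$
$$(k+1)(x_{k+1}-x_k)=x_0-x_{k+1}-(k+1)g_k.$$
Multiply $\|g_{k+1}-g_k\|^2\le2\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle$ by $(k+1)(k+2)$. Use the first identity against $g_k$ and the second against $g_{k+1}$. This shows that
$$k(k+1)\|g_k\|^2+2(k+1)\langle g_k,x_k-x_0\rangle$$
is nonincreasing in $k$. It vanishes at $k=0$, so
$$n\|g_n\|^2+2\langle g_n,x_n-x_0\rangle\le0.\tag{10}$$

(a) By (10),
$$0\le\|x_n-z\|^2-\|Vx_n-z\|^2=2\langle g_n,x_n-z\rangle-\|g_n\|^2\le2R\|g_n\|-(n+1)\|g_n\|^2.$$
Both bounds follow.

(b) The first bound follows by induction. Monotonicity of $I-V$ gives $\langle g_n,x_n-u\rangle\ge-D\|u-Vu\|$. Hence (10) yields $(n\|g_n\|)^2\le2D\,n\|g_n\|+2D^2$, and so $n\|g_n\|\le3D$. □

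We next build a substitute for the reflected resolvent of a multiple of $I-V$. Fix $\delta\in(0,\frac12]$ and an integer $m\ge1$. Put
$$\mu_0=\delta,\qquad \mu_j=\frac\delta m\quad(1\le j<m),\qquad\mu_m=\frac\delta m+1-2\delta,$$
$$\sigma_j=\sum_{i=j}^m\mu_i,\qquad M=\sum_{j=1}^m\sigma_j=\Big(1-\frac{3\delta}2\Big)m+\frac\delta2 .$$
Then $\max\{\frac12,\frac m4\}\le M\le m$. Given $(x,s)\in H^2$, compute
$$v_0=x-s,\qquad v_j=Vv_{j-1}+\frac2Ms\quad(1\le j\le m),$$
$$\bar v=\sum_{j=0}^m\mu_jv_j,\qquad d=\frac1M\sum_{j=1}^m\sigma_jv_j-\frac{v_0+\bar v}2,$$
and define
$$\Phi_{V,m}(x,s)=(x^+,s^+)=\Big(\bar v-s,\ s-\frac\delta{16}d\Big).\tag{11}$$
This takes $m$ evaluations of $V$. Clearly $\Phi_{V,m}(z,0)=(z,0)$ for $z\in F(V)$.

**Lemma 3.** *Let $V:H\to H$ be nonexpansive.*

*(a) If $\Delta$ denotes the difference between the values for two inputs, then*
$$\|\Delta x^+\|^2+\frac{32}\delta\|\Delta s^+\|^2+\frac4M\|\Delta s\|^2+\frac\delta2\|\Delta\bar v-\Delta v_0\|^2\le\|\Delta x\|^2+\frac{32}\delta\|\Delta s\|^2.$$

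*(b) Let $u$ be the unique solution of $u+\frac M2(u-Vu)=x$. Then each of*
$$\|x-s-u\|,\qquad\|x^++s-u\|,\qquad\big\|s-\tfrac M2(u-Vu)\big\|$$
*is at most $64\delta^{-2}\|s-s^+\|$.*

**Proof.** (a) We omit the symbol $\Delta$. Nonexpansiveness gives $\|v_j-2s/M\|\le\|v_{j-1}\|$, that is,
$$\|v_j\|^2-\|v_{j-1}\|^2\le\frac4M\langle s,v_j\rangle-\frac4{M^2}\|s\|^2 .$$
Multiply by $\sigma_j$ and sum over $1\le j\le m$. Put $\Sigma=\sum_{j=0}^m\mu_j\|v_j-\bar v\|^2$. By (9), the left side becomes $\|\bar v\|^2+\Sigma-\|v_0\|^2$. Since $x=v_0+s$ and $x^+=\bar v-s$, we obtain
$$\|x^+\|^2\le\|x\|^2+4\langle s,d\rangle-\frac4M\|s\|^2-\Sigma .$$
Moreover,
$$\frac{32}\delta\|s^+\|^2=\frac{32}\delta\|s\|^2-4\langle s,d\rangle+\frac\delta8\|d\|^2 .$$
For $j\ge1$ we have $\sigma_j/M\le(1-\delta)/M\le2/m\le2\mu_j/\delta$. Therefore
$$\|d\|^2\le2\sum_{j=1}^m\frac{\sigma_j}M\|v_j-\bar v\|^2+\frac12\|v_0-\bar v\|^2\le\frac4\delta\Sigma .$$
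Combining these three relations with $\Sigma\ge\delta\|\bar v-v_0\|^2$ proves (a).

(b) The point $u$ exists and is unique by the contraction principle. Put $s^*=x-u=\frac M2(u-Vu)$. For the input $(x,s^*)$ all the $v_j$ equal $u$, and the output is $(u-s^*,s^*)$. Apply (a) to $(x,s)$ and $(x,s^*)$. With $e=s-s^*$ and $h=\bar v-u$,
$$\begin{aligned}\delta(\|h\|^2+\|e\|^2)&\le\|h-e\|^2+\frac\delta2\|h+e\|^2\\&\le\frac{32}\delta\big(\|e\|^2-\|s^+-s^*\|^2\big)\le\frac{64}\delta\|e\|\,\|s-s^+\|.\end{aligned}$$
The three quantities in (b) are $\|e\|$, $\|h\|$ and $\|e\|$. □

## 3. Strong Convergence Theorem with Rates

This section concerns scheme (5) without any modification.

**Theorem 2.** *Under the hypotheses of Theorem 1, $\{x_n\}$ converges strongly to a point of $\Omega$, and the following hold.*

*(i) $\sum_{k\le n}E_k^2=o\big(\sum_{k\le n}\alpha_k\big)$.*

*(ii) Let $p\ge0$, $r=r(p)$ and $L>0$. Let $z\in\Omega$ and $R>0$ satisfy $\|x_1-z\|\le R$ and $\|f(z)-z\|\le R$. Suppose that, for all $n$,*

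- *(D1) $0\le\alpha_{n+1}^{-1}-\alpha_n^{-1}\le\kappa$, where $\kappa<\kappa_0:=(1-a)(1-\beta_+)$;*
- *(D2) $|\lambda_{n+1}-\lambda_n|\le L\alpha_n^p$;*
- *(D3) $\theta_n\|x_n-x_{n-1}\|\le R\alpha_n^{1+2r}$.*

*Then $E_n\le KR\alpha_n^r$ for all $n$, and $E_n=o(\alpha_n^r)$. The constant $K$ depends only on $a,\alpha,\alpha_1,\beta_\pm,\lambda_\pm,\kappa,L,p$.*

**Proof.** Strong convergence is Theorem 1; let $x^*$ be the limit. Write $T_n=T_{\lambda_n}$ and
$$w_n=\alpha_nf(x_n)+(1-\alpha_n)T_ny_n,$$
$$e_n=\|y_n-x_n\|,\qquad \rho_n=\|y_n-T_ny_n\|,\qquad g_n=\|x_n-Sw_n\|.$$
Take any $z\in\Omega$ and any $R>0$ bounding $\|x_1-z\|$, $\|f(z)-z\|$ and all $e_n/\alpha_n$. Such an $R$ exists by (C4), and the pair in (ii) qualifies. By rescaling the norm, assume $R=1$. The letter $K$ denotes constants that may change from line to line.

We have
$$\|x_{n+1}-z\|\le\big(1-(1-a)(1-\beta_n)\alpha_n\big)\|x_n-z\|+2(1-\beta_n)\alpha_n,$$
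so $\|x_n-z\|\le2/(1-a)$. Hence $\|f(x_n)-T_ny_n\|\le K$ and $\|x_n-w_n\|\le\rho_n+K\alpha_n$. It follows that
$$E_n\le(\rho_n+2e_n)+(g_n+\|w_n-x_n\|)\le K(\rho_n+g_n+\alpha_n).\tag{12}$$

Put $\Gamma_n=\|x_n-z\|^2$ and $\zeta_n=\|x_n-z\|+\alpha_n$. Both $\|y_n-z\|$ and $\|w_n-z\|$ are at most $K\zeta_n$. By Lemma 1,
$$\|w_n-z\|^2\le\|T_ny_n-z\|^2+K\alpha_n\zeta_n\le\Gamma_n-\Big(1-\frac{\lambda_+}{2\alpha}\Big)\rho_n^2+K\alpha_n\zeta_n .$$
By (9),
$$\Gamma_{n+1}\le\beta_n\Gamma_n+(1-\beta_n)\|w_n-z\|^2-\beta_n(1-\beta_n)g_n^2.$$
Thus there is a constant $c>0$ such that
$$\Gamma_{n+1}+c(\rho_n^2+g_n^2)\le\Gamma_n+K\alpha_n\zeta_n.\tag{13}$$
For $z=x^*$ we have $\zeta_n\to0$. Summing (13) and using (12) and (C1) proves (i).

Since $\Gamma_n-\Gamma_{n+1}\le2\|x_n-z\|\,\|x_{n+1}-x_n\|\le2\zeta_ng_n$, the same two inequalities give
$$E_n^2\le K\zeta_n(g_n+\alpha_n).\tag{14}$$

Now assume (D1)–(D3). We show that $g_n\le K\alpha_n^{2r}$. From (5),
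$$\|x_{n+1}-x_n\|=(1-\beta_n)g_n,\qquad g_{n+1}\le\beta_ng_n+\|w_{n+1}-w_n\|.$$
By Lemma 1,
$$\begin{aligned}\|w_{n+1}-w_n\|\le{}&\big(1-(1-a)\alpha_{n+1}\big)\|x_{n+1}-x_n\|+e_n+e_{n+1}\\&+K(\alpha_n-\alpha_{n+1})+\frac{|\lambda_{n+1}-\lambda_n|}{\lambda_-}\rho_n .\end{aligned}$$
As $\alpha_n-\alpha_{n+1}\le\alpha_n^2$ and $2r\le1$, we obtain
$$g_{n+1}\le(1-\kappa_0\alpha_{n+1})g_n+K\alpha_n^{1+2r}+K\alpha_n^p\rho_n.\tag{15}$$
Without its last term, this is a recursion of the kind used in [3,8]. We absorb that term by the decrease in (13).

Put $u_n=g_n/\alpha_n^{2r}$. By (D1),
$$\Big(\frac{\alpha_n}{\alpha_{n+1}}\Big)^{2r}\le\frac{\alpha_n}{\alpha_{n+1}}\le2,\qquad(1-\kappa_0\alpha_{n+1})\frac{\alpha_n}{\alpha_{n+1}}\le1-(\kappa_0-\kappa)\alpha_n .$$
Dividing (15) by $\alpha_{n+1}^{2r}$ and using Young's inequality gives
$$u_{n+1}\le\big(1-(\kappa_0-\kappa)\alpha_n\big)u_n+K\alpha_n+K\alpha_n^{2p-4r}+c\rho_n^2 .$$
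Add (13), and put $\Psi_n=u_n+\Gamma_n$. Then
$$\Psi_{n+1}\le\Psi_n-(\kappa_0-\kappa)\alpha_nu_n-c\,\alpha_n^{4r}u_n^2+K\big(\alpha_n+\alpha_n^{2p-4r}\big).$$

*Case 1: $p\ge1$.* Here $2p-4r\ge1$, so $\Psi_{n+1}-\Psi_n\le\alpha_n\big(K-(\kappa_0-\kappa)u_n\big)$.

*Case 2: $p<1$.* Here $4r=2p-4r=p$, so $\Psi_{n+1}-\Psi_n\le\alpha_n^p(K-cu_n^2)$.

In both cases $\Psi_n$ increases by at most $K$ in one step, and it does not increase when $u_n$ exceeds a fixed constant. Since $\{\Gamma_n\}$ is bounded, $\Psi_n\le K$. Thus $g_n\le K\alpha_n^{2r}$, and (14) gives $E_n\le K\alpha_n^r$. Applying (14) with $z=x^*$ gives $E_n=o(\alpha_n^r)$. □

**Remark 1.** Condition (D1) holds for $\alpha_n=b/(n+b)$ with $b>1/\kappa_0$. It also holds for $\alpha_n=(n+n_0)^{-q}$ with $0<q<1$ and $n_0$ large. Condition (D3) can be enforced by the rule of [9, Remark 2]. No regularity of $\{\beta_n\}$ is needed.

**Remark 2.** Take $\alpha_n=b/(n+b)$ as above and impose (D3). Then $E_n=o(n^{-1/2})$ as soon as $|\lambda_{n+1}-\lambda_n|=O(n^{-3/2})$. By Theorem 5, the exponent $3/2$ cannot be lowered without losing the worst-case rate $n^{-1/2}$. The case $p=0$ of that theorem shows that (C1)–(C4) alone give no uniform rate for $E_n$.

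## 4. Complexity Theorem

In this section $C=H$; otherwise replace $S$ by $SP_C$, which has the same fixed points. Fix $\lambda\in(0,2\alpha]$ and put $T=T_\lambda$.

Choose $\delta\in(0,\frac12]$ and integers $m_S,m_T\ge1$. Let $M_S,M_T$ be the corresponding values of $M$. Define $\mathcal U(x,t,s)=(x^+,t^+,s^+)$ on $H^3$ by
$$(y,t^+)=\Phi_{T,m_T}(x,t),\qquad(x^+,s^+)=\Phi_{S,m_S}(y,s).\tag{16}$$
For $m_S=m_T=1$, $\delta=0$ and $s=t=0$, these formulas reduce to the composition $ST$ underlying (5). Starting from $X_0=(x_0,0,0)$, let
$$X_n=(x_n,t_n,s_n)=\frac1{n+1}X_0+\frac n{n+1}\,\mathcal UX_{n-1},\qquad\hat x_n=x_n-t_n.\tag{17}$$

**Theorem 3.** *The sequence $\{\hat x_n\}$ converges strongly to $P_\Omega x_0$. If $\operatorname{dist}(x_0,\Omega)\le R$, then for $n\ge1$ and $V\in\{S,T\}$,*
$$\|\hat x_n-V\hat x_n\|\le\frac{\Lambda_n}{M_V}+28\gamma_n,$$
*where*
$$\Lambda_n=R\sqrt{\frac{M_SM_T}{n(M_S+M_T)}},\qquad\gamma_n=\frac{23R}{\delta^{3/2}n}.$$

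**Proof.** Give $H^3$ the Hilbert norm defined by
$$\|(x,t,s)\|_\delta^2=\|x\|^2+\frac{32}\delta\big(\|t\|^2+\|s\|^2\big).$$
By Lemma 3(a), $\mathcal U$ is nonexpansive. For $X=(x,t,s)$ and $Z=(z,0,0)$ with $z\in\Omega$, the same lemma gives
$$\frac4{M_T}\|t\|^2+\frac4{M_S}\|s\|^2\le\|X-Z\|_\delta^2-\|\mathcal UX-Z\|_\delta^2.\tag{18}$$
If $X=\mathcal UX$, then $s=t=0$ by (18). Lemma 3(b) then gives $x=y\in F(T)$ and $y\in F(S)$. Hence $F(\mathcal U)=\Omega\times\{0\}\times\{0\}$, and Wittmann's theorem gives $X_n\to(P_\Omega x_0,0,0)$.

Now fix $n$, omit this index, and use the notation of (16). Lemma 2(a) gives $\|X-\mathcal UX\|_\delta\le2R/n$. Consequently $\|x-x^+\|$, $64\delta^{-2}\|t-t^+\|$ and $64\delta^{-2}\|s-s^+\|$ are at most $\gamma$. By Lemma 3(b), there are points $u_T,u_S$ such that each of the six vectors
$$\begin{array}{lll}x-t-u_T,&\quad y+t-u_T,&\quad t-\frac{M_T}2(u_T-Tu_T),\\[2pt] y-s-u_S,&\quad x^++s-u_S,&\quad s-\frac{M_S}2(u_S-Su_S)\end{array}\tag{19}$$
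has norm at most $\gamma$.

The first two columns give $\|x-y-2t\|\le2\gamma$ and $\|y-x^+-2s\|\le2\gamma$. Therefore
$$\|s+t\|\le3\gamma,\qquad\|u_T-u_S\|\le5\gamma,\qquad\|\hat x-u_T\|\le\gamma,\qquad\|\hat x-u_S\|\le6\gamma.\tag{20}$$
For $z=P_\Omega x_0$, the right side of (18) is at most $R^2/n$, by Lemma 2(a). Hence $2\min\{\|s\|,\|t\|\}\le\Lambda$. Together with (19) and (20), this gives
$$2\max\{\|s\|,\|t\|\}\le\Lambda+6\gamma,\qquad\|u_V-Vu_V\|\le\frac{\Lambda+8\gamma}{M_V}.\tag{21}$$
The assertion follows because $I-V$ is $2$-Lipschitz and $M_V\ge\frac12$. □

**Theorem 4.** *There are absolute constants $K,\eta_0>0$ with the following property. Let $R,\varepsilon_S,\varepsilon_T>0$ be given, with $\operatorname{dist}(x_0,\Omega)\le R$ and $\eta:=\max\{\varepsilon_S,\varepsilon_T\}/R\le\eta_0$. Then a deterministic method finds $x$ with*
$$\|x-Sx\|\le\varepsilon_S,\qquad\|x-Tx\|\le\varepsilon_T,\tag{22}$$
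*using at most $(1+K\eta^{2/7})N_S^*$ evaluations of $S$ and at most $(1+K\eta^{2/7})N_T^*$ evaluations of $T$.*

**Proof.** Theorem 3 uses only that $S$ and $T$ are nonexpansive with a common fixed point. We may therefore assume $\varepsilon_S\le\varepsilon_T$. For an absolute constant $K_0$ to be chosen, run (17) with
$$\delta=\eta^{2/7},\qquad m_T=\Big\lceil\frac1\delta\Big\rceil,\qquad m_S=\Big\lceil\frac{m_T\varepsilon_T}{\varepsilon_S}\Big\rceil,\qquad n=\Big\lceil\frac{(1+K_0\delta)N_T^*}{m_T}\Big\rceil .$$
Then perform $m_S$ steps of (3), starting at $\hat x_n$, for the mapping $S'=S+2s_n/M_S$. Let $x$ be the result.

By (19), $\|u_S-S'u_S\|\le2\gamma_n/M_S$. Thus Lemma 2(b) applies with $u=u_S$ and $D\le6\gamma_n+8\gamma_n$. It gives
$$\|x-u_S\|\le14\gamma_n,\qquad\|x-S'x\|\le\frac{42\gamma_n}{M_S}.$$
By (20) and (21),
$$\|x-Sx\|\le\frac{\Lambda_n+48\gamma_n}{M_S},\qquad\|x-Tx\|\le\frac{\Lambda_n}{M_T}+54\gamma_n.\tag{23}$$

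In the next estimates the implied constants are absolute and independent of $K_0$. For both mappings, $M_V\varepsilon_V=(1+O(\delta))m_T\varepsilon_T$. Also $N_T^*\ge1/(2\eta^2)$. Hence
$$\Lambda_n\le\frac{1+O(\delta)}{\sqrt{1+K_0\delta}}\,m_T\varepsilon_T,\qquad\gamma_n=O(\delta^{-5/2}\eta)\,\varepsilon_T=O(\delta)\,\varepsilon_T .$$
So each bound in (23) is at most $\big((1+K_0\delta)^{-1/2}+O(\delta)\big)\varepsilon_V$. This proves (22) if $K_0$ is chosen large and then $\eta_0$ small.

The numbers of evaluations are $nm_T$ and $(n+1)m_S$. They satisfy the stated bounds because $N_T^*/m_T\ge\delta^{-6}/4$ and $N_S^*=N_T^*\varepsilon_T/\varepsilon_S$. □

**Remark 3.** Let $\varepsilon_S=\varepsilon^2R$ and $\varepsilon_T=\varepsilon R$. An $O(R/\sqrt n)$ bound for both residuals guarantees (22) only after order $\varepsilon^{-4}$ evaluations of each mapping. Theorem 4 uses $(1+o(1))\varepsilon^{-3}$ evaluations of $S$ and $(1+o(1))\varepsilon^{-2}$ evaluations of $T$.

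## 5. Extremal Examples

The first example shows that every exponent in (7) is exact.

**Theorem 5.** *Fix $p\ge0$, $L>0$, $0<\lambda_-<\lambda_+<2\alpha$, and sequences $\{\alpha_k\},\{\beta_k\}$ satisfying (C1), (C2) and (D1). There is $c>0$ such that, for every sufficiently large $n$, some data and step sizes satisfy all the hypotheses of Theorem 2 with $R=1$ and give*
$$E_n\ge c\,\alpha_n^{r(p)}.$$
*The example depends on $n$. It has $A=0$, constant $f$ and $\theta_k=0$.*

**Proof.** We use the changes of the step size to accelerate a bump along the real line, until it enters a region where the two constraints interact. Put $\varepsilon=\alpha_n$, and let $\eta\in(0,\frac14]$ be small. Constants $K$ are independent of $n$ and $\eta$.

*Step 1: the operators.* Let $b:\mathbb R\to\mathbb R$ be smooth and constant near each of $\pm\infty$, and let $\Theta_t$ be its flow. The maps $x\mapsto(x\circ\Theta_t)\sqrt{\Theta_t'}$ form an orthogonal group on $L^2(\mathbb R)$. Its generator $D_b$ is skew-adjoint, hence maximal monotone, and $D_bx=bx'+\frac12b'x$ for $x\in C_c^\infty$.

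For two such functions $b,h$ and a measurable $\chi:\mathbb R\to[0,1]$, set
$$H=C=L^2\times L^2,\qquad B=D_b\times N_{\{0\}},\qquad S(x,\tilde x)=\big(e^{-D_h}(\sqrt{1-\chi^2}\,x),\ \chi x\big),$$
where $N_{\{0\}}$ is the normal cone of $\{0\}$. Then $S$ is nonexpansive, $0\in\Omega$, and $T_\lambda(x,\tilde x)=((I+\lambda D_b)^{-1}x,0)$.

Fix $\varphi\in C_c^\infty(0,1)$ of norm $1$, and write $\varphi_q=\varphi(\cdot-q)$. Let both starting points and the constant value of $f$ be $(\varphi,0)$. Write the iterates as $(x_k,\tilde x_k)$. The second components of the two residuals give
$$E_n\ge\|\tilde x_n\|+\|\tilde x_n-\chi x_n\|\ge\|\chi x_n\|.\tag{24}$$
The first components satisfy $x_{k+1}=G_kx_k$, where
$$G_kx=\beta_kx+(1-\beta_k)e^{-D_h}\Big[\sqrt{1-\chi^2}\,\big(\alpha_k\varphi+(1-\alpha_k)(I+\lambda_kD_b)^{-1}x\big)\Big].$$
The map $G_k$ has Lipschitz constant at most $1-(1-\beta_k)\alpha_k$.

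If $p\ge3/2$, take constant steps, $b=h=0$ and $\chi^2\equiv\eta\varepsilon$. Then $\|G_k\varphi-\varphi\|\le(1-\beta_k)\eta\alpha_k$ for $k\le n$. By induction $\|x_n-\varphi\|\le\eta$, and (24) proves the assertion. Assume from now on that $p<3/2$.

*Step 2: one iteration.* Suppose that $h+\lambda_kb$ equals a constant $v$ on $[q,q+1]$. Suppose also that $b$, $h$ and their first two derivatives are bounded there by $K\omega$, where $\omega\le1$. We claim that
$$\|G_k\varphi_q-\varphi_{q+(1-\beta_k)v}\|\le K\omega^2+K\sup_{[q,q+1]}\chi^2+\alpha_k\big(\|\varphi-\varphi_q\|+K\omega\big).\tag{25}$$
Indeed, $\psi=\varphi_q-\lambda_kD_b\varphi_q$ is supported in $[q,q+1]$, and
$$\|(I+\lambda_kD_b)^{-1}\varphi_q-\psi\|\le\lambda_k^2\|D_b^2\varphi_q\|\le K\omega^2,$$
$$\|e^{-D_h}\psi-(\psi-D_h\varphi_q)\|\le\tfrac12\|D_h^2\varphi_q\|+\lambda_k\|D_hD_b\varphi_q\|\le K\omega^2 .$$
Moreover, $\psi-D_h\varphi_q=\varphi_q-v\varphi_q'$ and $\|\varphi_{q+t}-\varphi_q+t\varphi_q'\|\le Kt^2$. The factor $\sqrt{1-\chi^2}$ and the anchor contribute the last two terms of (25).

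*Step 3: the step sizes.* Put $c_0=\min\{1,L,\lambda_+-\lambda_-\}$ and $\omega_j=2^j\eta\sqrt\varepsilon$. Choose $\tau,\Delta,m$ as follows.

- If $p<1$, let $\tau=\lceil\varepsilon^{-p}\rceil$ and $\Delta=c_0$. Let $m$ be the largest integer with $\omega_m^2\tau\le\eta^2$; it is nonnegative for large $n$.
- If $1\le p<3/2$, let $\tau=\lceil\eta/\varepsilon\rceil$, $\Delta=c_0\eta\varepsilon^{p-1}$ and $m=0$.

Put $d_{-1}=0$ and, for $0\le j\le m$,
$$d_j=\Delta(\omega_0+\dots+\omega_j),\qquad\tau_j=\Big\lceil\frac2{(1-\beta_+)d_j}\Big\rceil,\qquad N=\sum_{j=0}^m(\tau+\tau_j).$$
For fixed $\eta$, we have $N=O(\varepsilon^{-p}\log(1/\varepsilon)+\varepsilon^{-1/2})$ in the first case and $N=\eta/\varepsilon+O(\varepsilon^{1/2-p})$ in the second. For large $n$, therefore,
$$N\le\frac{2\eta}\varepsilon,\qquad\sum_{j=0}^m\omega_j^2(\tau+\tau_j)\le K\eta,\qquad c_\eta\varepsilon^{2r(p)}\le d_m\le1,\tag{26}$$
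where $c_\eta>0$ is independent of $n$. The middle sum is at most $K(\omega_m^2\tau+\omega_m)$ in the first case, and it equals $\omega_0^2N$ in the second. By (D1), for large $n$ we also have $N<n$ and $\alpha_k\le2\varepsilon$ for $k\ge n-N$.

Let $\ell_j=\lambda_-$ for even $j$ and $\ell_j=\lambda_-+\Delta$ for odd $j$. For $k<n-N$, put $\lambda_k=\ell_0$ and $v_k=0$. Divide the next $N$ indices into stages $j=0,\dots,m$, each consisting of two parts:

- a *ramp* of $\tau$ steps, in which $\lambda_k$ moves from $\ell_j$ to $\ell_{j+1}$ by equal increments and $v_k=d_{j-1}+|\lambda_k-\ell_j|\omega_j$;
- a *plateau* of $\tau_j$ steps, in which $\lambda_k=\ell_{j+1}$ and $v_k=d_j$.

Keep $\lambda_k$ constant afterwards. Then (C3) holds, and so does (D2), because $\Delta/\tau\le L\varepsilon^p$.

*Step 4: the functions $b,h,\chi$.* Let $q_1=0$ and $q_{k+1}=q_k+(1-\beta_k)v_k$. Let $Q_j$ be the value of $q_k+1$ at the first index of plateau $j$. Each plateau increases $q_k$ by at least $2$. Hence, during ramp $j$,
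$$[q_k,q_k+1]\subset I_j,\qquad\text{where }I_0=(-\infty,Q_0],\quad I_j=[Q_{j-1}+1,Q_j].$$
On $I_j$ put
$$b=(-1)^j\omega_j,\qquad h=d_{j-1}-\ell_jb=d_j-\ell_{j+1}b .$$
On each gap $[Q_j,Q_j+1]$ with $j<m$, interpolate $b$ by a fixed smooth transition profile and put $h=d_j-\ell_{j+1}b$. Continue $b$ and $h$ as constants beyond $Q_m$. Finally, let $\chi=\sqrt{\eta d_m}\,\mathbf 1_{(Q_m,\infty)}$.

For every $k<n$ we now have $h+\lambda_kb=v_k$ on $[q_k,q_k+1]$. Thus (25) applies, with $\omega=\omega_0$ before the stages and $\omega=\omega_j$ in stage $j$.

Before the stages, the right side of (25) is at most $K\eta\alpha_k$. The Lipschitz bound for $G_k$ then gives $\|x_{n-N}-\varphi\|\le K\eta$. During the stages we add the errors, noting that $\chi$ contributes only on the last plateau. By (26),
$$\|x_n-\varphi_{q_n}\|\le K\eta+K\sum_{j=0}^m\omega_j^2(\tau+\tau_j)+K\eta d_m\tau_m+K\varepsilon N\le K\eta .$$
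Fix $\eta$ so that this is at most $\frac12$. Since $q_n>Q_m$, inequality (24) gives $E_n\ge\frac12\sqrt{\eta d_m}\ge c\,\varepsilon^{r(p)}$. □

The second example applies to all methods. A method may evaluate $S$, $A$ and any resolvent of $B$ at adaptively chosen points. It may be randomized, and its decisions are assumed to be measurable. The hidden chain of coordinates follows [5,15], and the random choice of its directions follows [16].

**Theorem 6.** *Let $H=C$ be infinite-dimensional and $T=T_{2\alpha}$. Suppose that a method attains (22) with probability at least $\pi_0>0$ for all data with $\operatorname{dist}(x_0,\Omega)\le R$. Then its worst-case number of evaluations is at least*

*(a) $N_S^*-1$ for $S$;*

*(b) $N_T^*-1$ for $A$;*

*(c) $N_S^*+N_T^*-1=R^2/(\varepsilon_S\varepsilon_T)-1$ for $S$ and $A$ together.*

*In each case, all other evaluations may be unlimited.*

**Proof.** Translate so that $x_0=0$. We take $B=0$ and $A=(I-T)/(2\alpha)$ for a nonexpansive mapping $T$ chosen below. Then $A$ is $\alpha$-inverse strongly monotone and $T_{2\alpha}=T$.

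Let $N^*-1$ be the claimed bound. Suppose that the method always makes at most $N$ of the evaluations in question, where $\ell=N+1<N^*$. Choose $h,\tau>0$ with
$$h^2>R^2/N^*,\qquad\ell(h+\ell\tau)^2\le R^2 .$$
Fix a unit vector $e$, and let $e_1,\dots,e_\ell$ be orthonormal in $e^\perp$. Let $\Pi$ be the projection onto the closed ball of radius $R$ about $0$ in $e^\perp$. Put
$$\xi(x)=\langle x,e\rangle,\qquad\phi_j(x)=\max\{\langle\Pi x,e_j\rangle-\tau,0\}.$$
For $c\in(-1,1)$ and $s=\sqrt{1-c^2}$, define
$$Vx=(h+\ell\tau)e_1+\sum_{j<\ell}\phi_j(x)e_{j+1}+\big(c\,\xi(x)+s(\phi_\ell(x)-h)\big)e,\qquad Wx=x-2\xi(x)e .$$
The mapping $W$ is an isometry, and
$$\|Vx-Vy\|^2\le\|\Pi x-\Pi y\|^2+|\xi(x)-\xi(y)|^2\le\|x-y\|^2.$$
Both mappings fix $z=\sum_{j=1}^\ell(h+(\ell+1-j)\tau)e_j$, and $\|z\|\le R$.

We choose the data so that every $x$ with $\phi_\ell(x)=0$ violates (22). For such an $x$, write $P=\langle x-Sx,e\rangle$ and $Q=\langle x-Tx,e\rangle$.

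(a) Take $S=V$, $T=W$ and $c=\varepsilon_T/(2\varepsilon_S+\varepsilon_T)$. Then $2P-(1-c)Q=2sh$. So (22) would imply $2sh\le2\varepsilon_S+(1-c)\varepsilon_T$. This simplifies to $h^2\le\varepsilon_S(\varepsilon_S+\varepsilon_T)=R^2/N^*$, a contradiction.

(b) Exchange the roles of $S$ and $T$ in (a).

(c) Take $S=V$, $T=WV$ and $c=(\varepsilon_T-\varepsilon_S)/(\varepsilon_T+\varepsilon_S)$. Then $(1+c)P-(1-c)Q=2sh$. In the same way, (22) would imply $h^2\le\varepsilon_S\varepsilon_T=R^2/N^*$, a contradiction.

In each case the method depends on $e_1,\dots,e_\ell$ only through at most $N$ evaluations of $V$. Choose these vectors as a uniformly random orthonormal frame in a fixed $d$-dimensional subspace of $e^\perp$, where $d>\ell$.

Simulate the method, answering its $k$-th evaluation of $V$, for $k\le N$, with $\phi_j$ replaced by $0$ for all $j\ge k$. For $k\le\ell$, let $x^k$ be its $k$-th query to $V$. Treat the output as one more query, and put $x^k=0$ if there is no $k$-th query.

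The point $x^k$ depends only on the random seed and on $e_1,\dots,e_{k-1}$. Conditionally on these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension $d-k+1$. Hence
$$\mathbb E\langle\Pi x^k,e_j\rangle^2\le\frac{R^2}{d-\ell}.$$
By Chebyshev's inequality, outside an event of probability at most $\ell^2R^2/(\tau^2(d-\ell))$, we have $\phi_j(x^k)=0$ for all $k\le j\le\ell$. Outside that event the simulation is the true run, and its output violates (22).

For large $d$, the probability of success averaged over the frames is therefore less than $\pi_0$. It is then less than $\pi_0$ for some fixed frame, contrary to the hypothesis. □

**Remark 4.** Theorems 4 and 6 determine the counts (8) up to a factor $1+O(\eta^{2/7})$. In example (c), one evaluation of $V$ gives both $Sx$ and $Tx$. Hence a method that always evaluates them at the same points, such as (3) applied to a convex combination of $S$ and $T$, needs asymptotically at least twice the optimal total.

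**Remark 5.** For $\lambda<2\alpha$, the same examples give Theorem 6 with $\varepsilon_T$ replaced by $2\alpha\varepsilon_T/\lambda$ in the lower bounds. Theorem 4 is then optimal up to a factor depending on $\lambda/\alpha$. We do not claim that its leading constants are sharp in that case.
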